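# The Minimax Regret of Learning Team Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team repeatedly faces an unknown static linear quadratic problem. Agent $i$ takes $m_i$ decisions and sees only its own $p_i$ measurements and the common loss. Kjellqvist and Gattami bounded the expected regret by a multiple of $(\sum_i m_i^2p_i^2)^{1/2}\sqrt T$, where the multiple diverges as strong convexity degrades. We give a decentralized algorithm with regret $\sigma\sum_i m_i\sqrt{p_iT}+O(T^{3/8}\log T)$, where $\sigma$ measures the fluctuation of the loss under the optimal policy. The leading term does not depend on conditioning. It is minimax optimal, including its constant, over sub-Gaussian problems. Over Gaussian problems it is optimal within a factor $6+3\log(\max_i p_i/\min_i p_i)$.

## I. Introduction

In the team theory of Marschak [1] and Radner [2], agents share one cost but act on different information. The static linear quadratic case is basic to decentralized control, since partially nested dynamic problems reduce to it [3].

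Kjellqvist and Gattami [4] asked how a team can learn its optimal policy when the model is unknown. For bandit feedback, their theorem bounds the expected regret by

$$2\Big(M_1+\frac{M_2}{\lambda}\Big)\Big(\sum_{i=1}^N m_i^2p_i^2\Big)^{1/2}\sqrt T. \tag{1}$$

Here $\lambda$ is a known strong convexity coefficient and $M_1,M_2$ are moment bounds. They give no lower bound.

This article shows that the difficulty of the problem is governed by a noise level $\sigma$ and by

$$\Lambda=\sum_{i=1}^N m_i\sqrt{p_i}.$$

The contributions are:

- A change to the gradient estimate of [4] replaces $p_i^2$ by $p_i$ in (1), at every horizon (Theorem 5.1).
- The main result is an algorithm with regret $\sigma\Lambda\sqrt T+O(T^{3/8}\log T)$, however strongly the agents are coupled. It needs no communication channel and no randomness (Theorem 5.2).
- No learner improves the constant $\sigma\Lambda$ over sub-Gaussian problems, even if the agents pool all past data. Nearly matching bounds hold over Gaussian problems (Theorem 5.4).

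### A. Outline

Section II collects earlier work and tools, and Section III states the problem. Section IV describes the cost and its noise. The algorithms and lower bounds are in Section V. Section VI revisits the example of [4], and Section VII lists open questions.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. The part of a vector $a$ belonging to agent $i$ is $[a]_i$. Put $m=\sum_i m_i$, $p=\sum_i p_i$ and $d=\sum_i m_ip_i$. The agents are numbered so that

$$p_1\ge p_2\ge\dots\ge p_N.$$

The space of block-diagonal matrices with blocks $K_i\in\mathbb R^{m_i\times p_i}$ is $\mathcal K$. Its standard basis, listed agent by agent, is $E_1,\dots,E_d$. The orthogonal projection onto $\mathcal K$ is $\mathcal P$.

### B. Bandit and Zeroth-Order Optimization

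One can treat the team cost as a black-box function of $d$ variables. For such functions, regret of order $d\sqrt T$ is unavoidable even for strongly convex quadratics [5], and order $d^{3/2}\sqrt T$ is attainable for bounded convex losses [6]. To go below $d$, the learner must use the measurements.

For a single decision maker this gain is known. Vemula, Sun and Bagnell [7] compare exploration in actions with exploration in parameters. The dependence $m\sqrt{pT}$ appears in adaptive LQR [8] and, with $m=1$, in contextual pricing [9], up to logarithms and problem constants. Square-root regret is also known for certain decentralized regulators [10].

The closest work in method is by Yu et al. [11], who find the exact constant for the *simple* regret of centralized quadratic bandits. We borrow three of their ideas: a pilot estimate of the Hessian, an uneven allocation of probes, and a lower bound through posterior curvature. The last is a form of the van Trees inequality [12], which was applied to regret in [13], [14]. Sharp regret constants under probing are also the subject of [15].

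The additional difficulty in a team is that no agent sees all measurements, while the Hessian couples all gains.

### C. Sums of Random Variables

We use three standard inequalities for $S_n=X_1+\dots+X_n$, entrywise in the case of matrices.

- **Bernstein** [16]. If the $X_t$ are i.i.d. and $\mathbb Ee^{|X_t|/b}\le2$, then $\Pr(|S_n/n-\mathbb EX_1|>s)\le2e^{-c_0ns^2/b^2}$ for $0<s\le b$, with $c_0$ absolute.
- **Marcinkiewicz–Zygmund** [17]. If the $X_t$ are independent and centered, $r\ge2$ and $\mathbb E|X_t|^r\le b^r$, then $\mathbb E|S_n|^r\le c_r(b\sqrt n)^r$.
- **von Bahr–Esseen** [18]. If the $X_t$ are martingale differences and $1\le r\le2$, then $\mathbb E|S_n|^r\le2\sum_t\mathbb E|X_t|^r$.

## III. Problem Formulation

In round $t$, nature draws $(x_t,v_t)$ and agent $i$ observes the block $y_i^t$ of $y_t=Cx_t+v_t$. It chooses $u_i^t\in\mathbb R^{m_i}$ from $y_i^t$, its own history and private randomness. Every agent then observes the loss

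$$l_t=\|Hx_t+Du_t\|^2.$$

The agents know $T$ and the dimensions $m_i,p_i$. Set $Q=D^\top D$ and $\Sigma=\mathbb E[y_ty_t^\top]$.

**Assumption 3.1.** The pairs $(x_t,v_t)$ are i.i.d. with mean zero, and $\mathbb E\exp(\|(x_t,v_t)\|^2/\beta^2)\le2$.

**Assumption 3.2.** The matrices $Q$ and $\Sigma_{ii}$ are invertible. The norms of $H,D,C,Q^{-1}$ and $\Sigma_{ii}^{-1}$ are at most $\beta$.

The agents need not know $\beta$. The Gaussian problems of [4] satisfy both assumptions for some $\beta$.

For $K\in\mathcal K$, let $l_t(K)=\|Hx_t+DKy_t\|^2$ and $J(K)=\mathbb E\,l_t(K)$. Let $K^\star$ minimize $J$, with value $J^\star$. For Gaussian data, $K^\star$ is optimal among all decentralized rules [2]. We consider

$$\bar R(T)=\mathbb E\sum_{t=1}^Tl_t-TJ^\star,\qquad R(T)=\sum_{t=1}^Tl_t-\min_{K\in\mathcal K,\ \|K\|\le b_K}\sum_{t=1}^Tl_t(K).$$

The second is the regret of [4]. By Proposition 4.2, it suffices to study the first.

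**Definition 3.3.** The *noise level* is the least $\sigma\ge0$ such that

$$\mathbb E\big[(l_t(K^\star)-J^\star)^2y_ty_t^\top\big]\preceq\sigma^2\Sigma.$$

Conditions of this form are common in least-squares estimation [19]. We enlarge $\beta$, if needed, so that $\sigma\le\beta$.

A learner is *affine* if in every round $u_t=K_ty_t+a_t$, with $K_t\in\mathcal K$ and $a_t$ fixed before $y_t$ is drawn. The algorithms in [4] and those below are affine.

## IV. Properties of the Team Cost

Define the self-adjoint operator $\mathcal A\Delta=\mathcal P(Q\Delta\Sigma)$ on $\mathcal K$, and put

$$\|\Delta\|_{\mathcal A}^2=\langle\Delta,\mathcal A\Delta\rangle=\mathbb E\|D\Delta y\|^2,\qquad \Gamma(K)=\mathbb E[D^\top(Hx+DKy)y^\top].$$

**Proposition 4.1.** We have $\mathcal A\succeq\beta^{-2}I$ and $\frac12\nabla J(K)=\mathcal P\Gamma(K)=\mathcal A(K-K^\star)$. The rule $u=Ky+a$ has expected loss

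$$J^\star+\|K-K^\star\|_{\mathcal A}^2+a^\top Qa. \tag{2}$$

*Proof.* First, $\mathbb E\|D\Delta y\|^2\ge\beta^{-1}\sum_i\mathbb E\|\Delta_iy_i\|^2\ge\beta^{-2}\|\Delta\|_F^2$. The other claims follow by expanding the square. The term linear in $a$ vanishes because the data are centered. ∎

Hindsight is worth only a constant.

**Proposition 4.2.** We have $\mathbb ER(T)\le\bar R(T)+c$, where $c$ depends only on $\beta$, $b_K$ and the dimensions. If $\|K^\star\|\le b_K$, then also $\mathbb ER(T)\ge\bar R(T)$.

*Proof.* The second claim is immediate. For the first, write

$$\sum_t\big(l_t(K^\star)-l_t(K^\star+\Delta)\big)=-2\langle W,\Delta\rangle-\sum_t\|D\Delta y_t\|^2,$$

where $W=\frac12\sum_t\nabla l_t(K^\star)$. The summands of $W$ are i.i.d. and centered, so $\mathbb E\|W\|_F^2=O(T)$.

By Chebyshev's inequality, with probability $1-O(1/T)$ we have $\sum_ty_i^ty_i^{t\top}\succeq T\Sigma_{ii}/2$ for all $i$. The right side above is then at most $2\beta^2\|W\|_F^2/T$ for every $\Delta$. Otherwise it is $O(\|W\|_F)$ for feasible $\Delta$, which contributes $O(1)$ by Cauchy–Schwarz. ∎

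For Gaussian data, $\sigma$ is comparable to the standard deviation $\nu$ of $l_t(K^\star)$.

**Proposition 4.3.** If $(x,v)$ is Gaussian, then $\nu^2\le\sigma^2\le5\nu^2\le10(J^\star)^2$.

*Proof.* Write $(x,v)$ as a linear image of a standard normal vector $g$, so that $l(K^\star)=g^\top Mg$ with $M\succeq0$. Then $J^\star=\operatorname{Tr}M$ and $\nu^2=2\|M\|_F^2$. Diagonalizing $M$ and using $\mathbb E[(g_1^2-1)^2g_1^2]=10$ gives

$$\mathbb E[(g^\top Mg-\operatorname{Tr}M)^2(a^\top g)^2]=\nu^2\|a\|^2+8\|Ma\|^2. \tag{3}$$

The claims follow from $\|M\|\le\|M\|_F\le\operatorname{Tr}M$. ∎

## V. Learning Team Decisions at the Optimal Rate

### A. Learning with Projected Gradient Estimates

Each row of the gradient of $l_t(K)$ with respect to $K_i$ is a multiple of $y_i^{t\top}$. Agent $i$ can therefore discard the orthogonal part of the estimate used in [4], [5] without introducing bias. Let $S=\sum_im_i^2p_i$.

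> **Algorithm 1.** Input: $\lambda$, $b_K$. Start from $K_i^1=0$. In round $t$, put $\epsilon_t=(S/(t+S))^{1/4}$. Each agent $i$ proceeds as follows.
>
> 1. Draw $R_i$ uniformly from $\{-1,1\}^{m_i\times p_i}$ and play $u_i^t=(K_i^t+\epsilon_tR_i/\sqrt{m_ip_i})y_i^t$.
> 2. Set $G_i^t=l_t\epsilon_t^{-1}\sqrt{m_ip_i}\,R_iP_i$, where $P_i$ is the orthogonal projector onto the span of $y_i^t$.
> 3. Let $K_i^{t+1}$ be the Frobenius projection of $K_i^t-G_i^t/(\lambda(t+S))$ onto $\{\|K_i\|\le b_K\}$.

Define

$$M_1=\|D\|^2\,\mathbb E\|y\|^2,\qquad M_2=\mathbb E\big(\|Hx\|+(b_K+1)\|D\|\|y\|\big)^4.$$

The constants of the same name in [4] are upper bounds for these.

**Theorem 5.1 (Every horizon).** Suppose $\|K^\star\|\le b_K$ and $2\mathcal A\succeq\lambda I$ with $\lambda>0$. For all $T$, Algorithm 1 satisfies

$$\bar R(T)\le\Big(2M_1+\frac{M_2}\lambda\Big)\Big(\sum_im_i^2p_i\Big)^{1/2}\sqrt T.$$

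The proof is the usual analysis of strongly convex gradient descent [20], and it uses only fourth moments.

*Proof.* Condition on the past and on $(x_t,v_t)$. The loss is quadratic in the signs, whose odd moments vanish, and $y_i^{t\top}P_i=y_i^{t\top}$. Hence $G^t$ has mean $\nabla l_t(K^t)$. The gain played has norm at most $b_K+1$, and $\|R_iP_i\|_F^2$ has mean at most $m_i$. Therefore $\mathbb E\|G^t\|_F^2\le M_2S/\epsilon_t^2$.

Put $e_t=\mathbb E\|K^t-K^\star\|_F^2$. Strong convexity and nonexpansiveness of the projection give

$$\mathbb EJ(K^t)-J^\star\le\frac\lambda2\big((t+S-1)e_t-(t+S)e_{t+1}\big)+\frac{M_2}{2\lambda}\epsilon_t^2.$$

The perturbation costs at most $M_1\epsilon_t^2$ more. Let $M_0=M_1+M_2/(2\lambda)$. Since $\lambda\le2M_1$, we have $\lambda e_1/2\le J(0)\le\sqrt{M_2}\le M_0$. For $T\ge S$, summation gives

$$\bar R(T)\le M_0\Big(S+\sum_{t=1}^T\epsilon_t^2\Big)\le M_0\big(2\sqrt{S(T+S)}-S\big)\le2M_0\sqrt{ST}.$$

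For $T<S$, we have $\bar R(T)\le T\sqrt{M_2}\le M_0\sqrt{ST}$. ∎

### B. Learning with Coordinated Probing

Independent perturbations learn slowly in directions where the agents' decisions nearly cancel. The next algorithm probes jointly, along directions that are orthonormal for an estimate of $Q$. All agents can compute these directions from the common losses.

To *evaluate* a rule means to play it for $n$ rounds and average the losses. For the rule $u=Ky$, call this average $\bar l(K)$. The map $\operatorname{clip}$ truncates each entry to $[-T,T]$. If coordinate $j$ of $u$ belongs to agent $i$, put $q_j=p_i$, so that $\sum_{j=1}^m\sqrt{q_j}=\Lambda$.

> **Algorithm 2.** Input: $\bar\sigma>0$. Put $n=\lceil T^{3/8}\rceil$, $\epsilon=T^{-1/8}$ and $\delta=\sqrt{(\log T)/n}$. Stop when $T$ rounds have been played.
>
> 1. **Calibrate.** Evaluate the gains $0$, $\pm E_k$ and $E_k+E_{k'}$ for $k<k'$. Interpolate the averages by
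> $$\hat J(K)=\bar l(0)+2\langle\hat g,K\rangle+\langle K,\hat{\mathcal A}K\rangle.$$
> Evaluate the constant decisions $a$ that are a coordinate vector or a sum of two distinct ones, and interpolate by $\bar l(0)+a^\top\hat Qa$. Both $\hat{\mathcal A}$ and $\hat Q$ are taken symmetric. Truncate their eigenvalues to $[1/T,T]$. Set $K^0=\operatorname{clip}(-\hat{\mathcal A}^{-1}\hat g)$.
>
> 2. **Probe.** Factor $\hat Q=FF^\top$ with $F$ lower triangular. Let $f_j$ and $a_j$ be the columns of $F$ and $F^{-\top}$. For each $j=1,\dots,m$, play $u_t=K^0y_t+s_t\epsilon a_j$, with alternating signs $s_t$, for
> $$n_j=2\big\lceil\bar\sigma\sqrt{q_jT}/(4\epsilon^2)\big\rceil$$
> rounds. Summing over these rounds, define
> $$\xi_j=\frac1{2\epsilon n_j}\sum_ts_t\big(l_t-\hat J(K^0)\big)y_t.$$
> Agent $i$ forms $G_i=\sum_j[f_j]_i[\xi_j]_i^\top$. Write $G=\operatorname{Diag}(G_1,\dots,G_N)$.
>
> 3. **Read out.** With $W=\operatorname{clip}(G/\delta)$, evaluate $W$ and all $W+E_k$. Set
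> $$\hat h=\tfrac12\sum_k\big(\bar l(W+E_k)-\bar l(W)-\bar l(E_k)+\bar l(0)\big)E_k.$$
>
> 4. **Commit.** Play $\hat K=\operatorname{clip}(K^0-\delta\hat{\mathcal A}^{-2}\hat h)$ in all remaining rounds.

The algorithm is decentralized. Agent $i$ computes $[\xi_j]_i$, $G_i$ and $W_i$ from its own measurements and the losses. Every other quantity depends on the losses alone.

Step 3 makes the privately held gradient visible in the loss, so that Step 4 can take a Newton step. Conveying information through actions is familiar from multi-player bandits [21].

**Theorem 5.2 (Main result).** Under Assumptions 3.1 and 3.2, Algorithm 2 satisfies, for all $T\ge3$,

$$\bar R(T)\le\frac12\Big(\bar\sigma+\frac{\sigma^2}{\bar\sigma}\Big)\Lambda\sqrt T+cT^{3/8}\log T,$$

where $c$ depends only on $\beta$, $\bar\sigma$ and the dimensions. In particular, the leading term is at most $\bar\sigma\Lambda\sqrt T$ whenever $\sigma\le\bar\sigma$. The same bound holds for $\mathbb ER(T)$, with $c$ depending also on $b_K$.

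To compare with (1), take a Gaussian problem with $\|K^\star\|\le b_K$. The coefficient used in [4] satisfies $\lambda\le2\lambda_{\min}(Q)\lambda_{\min}(\Sigma)\le2M_1/p$. Proposition 4.3 gives $M_2\ge\nu^2+(J^\star)^2\ge0.3\sigma^2$. By the AM–GM and Cauchy–Schwarz inequalities, the coefficient of $\sqrt T$ in (1) is at least

$$\sqrt{8pM_2}\Big(\sum_im_i^2p_i^2\Big)^{1/2}\ge1.5\,\sigma\sum_im_ip_i^{3/2}.$$

Thus $\sigma\Lambda$ saves at least a factor $p_i$ in each summand, and the saving is unbounded as $\lambda\to0$.

The next lemma explains why conditioning disappears. It is where the ordering of the agents and the triangular form of $F$ are used.

**Lemma 5.3.** There is an $\mathcal A$-orthonormal basis $\Phi_1,\dots,\Phi_d$ of $\mathcal K$ with the following property. If $F$ is lower triangular with columns $f_j$ and $FF^\top\preceq\rho Q$, then

$$\sum_{k=1}^d\sum_{j=1}^mq_j^{-1/2}f_j^\top\Phi_k\Sigma\Phi_k^\top f_j\le\rho\Lambda.$$

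*Proof.* Apply Gram–Schmidt to $E_1,\dots,E_d$ in the $\mathcal A$ inner product. If $E_k$ belongs to agent $i$, then $\Phi_k$ is supported on blocks $1,\dots,i$.

If coordinate $j$ belongs to a later agent, triangularity gives $f_j^\top\Phi_k=0$. For every other $j$ we have $q_j\ge p_i$. The inner sum is therefore at most

$$p_i^{-1/2}\operatorname{Tr}(\Phi_k^\top FF^\top\Phi_k\Sigma)\le\rho\,p_i^{-1/2}\|\Phi_k\|_{\mathcal A}^2=\rho\,p_i^{-1/2}.$$

Agent $i$ accounts for $m_ip_i$ indices $k$, which gives the claim. ∎

*Proof of Theorem 5.2.* Implied constants depend only on $\beta$, $\bar\sigma$ and the dimensions. By (2), $\bar R(T)$ is the expected sum of the excess costs $\|K-K^\star\|_{\mathcal A}^2+a^\top Qa$ of the rules played. The truncations make each excess cost $O(T^2)$. We may therefore assume that $T$ is large, and events of probability $O(T^{-4})$ contribute $O(1)$.

*Calibration.* Rules with bounded coefficients have uniformly sub-exponential losses. By Bernstein's inequality, all evaluations in Step 1 have error $O(\delta)$ with probability $1-O(T^{-4})$. Condition on such an outcome of Step 1.

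Interpolation is a fixed linear map, and $\mathcal A^{-1}$ and $Q^{-1}$ are bounded. Hence the truncations in Step 1 are inactive, and

$$\hat{\mathcal A}-\mathcal A,\qquad\hat Q-Q,\qquad K^0-K^\star,\qquad\hat J(K^0)-J^\star$$

are all $O(\delta)$. In particular, the vectors $f_j$ and $a_j$ are bounded.

*Mean of $G$.* While direction $j$ is probed,

$$l_t=l_t(K^0)+2s_t\epsilon a_j^\top D^\top(Hx_t+DK^0y_t)+\epsilon^2a_j^\top Qa_j.$$

The signs sum to zero, so $\mathbb E\xi_j^\top=a_j^\top\Gamma(K^0)$. Now $G=\mathcal P\sum_jf_j\xi_j^\top$ and $\sum_jf_ja_j^\top=I$. Proposition 4.1 then gives

$$G=\mathcal A(K^0-K^\star)+Z,\qquad\mathbb EZ=0.$$

*Variance of $G$.* Since $\delta=O(\epsilon)$, the variables $l_t-\hat J(K^0)$ and $l_t(K^\star)-J^\star$ differ by $O(\epsilon)(1+\|(x_t,v_t)\|^2)$. The rounds are independent, so Definition 3.3 yields

$$\operatorname{Cov}(\xi_j)\preceq\frac{\sigma^2\Sigma+O(\epsilon)I}{4\epsilon^2n_j}\preceq\frac{\sigma^2\Sigma+O(\epsilon)I}{2\bar\sigma\sqrt{q_jT}}.$$

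The $\xi_j$ are independent and $\|\Phi_k\|_F\le\beta$. Lemma 5.3 with $\rho=1+O(\delta)$ gives

$$\begin{aligned}\mathbb E\|\mathcal A^{-1}Z\|_{\mathcal A}^2&=\sum_k\mathbb E\langle Z,\Phi_k\rangle^2=\sum_{k,j}f_j^\top\Phi_k\operatorname{Cov}(\xi_j)\Phi_k^\top f_j\\&\le\frac{\sigma^2\Lambda}{2\bar\sigma\sqrt T}+O(T^{-5/8}).\end{aligned}\tag{4}$$

The Marcinkiewicz–Zygmund inequality gives $\mathbb E\|Z\|_F^{64}=O(T^{-16})$. Since $\delta^{-64}=O(T^{12})$, we have $\|Z\|_F\le\delta$ with probability $1-O(T^{-4})$.

*Read-out.* On this event $G=O(\delta)$, so $W=G/\delta$ is bounded. Apply Bernstein's inequality conditionally on Steps 1 and 2. With probability $1-O(T^{-4})$, the evaluations in Step 3 also have error $O(\delta)$. Let $\Omega$ be the event that both bounds hold.

We have the identity

$$J(W+E_k)-J(W)-J(E_k)+J(0)=2\langle E_k,\mathcal AW\rangle.$$

On $\Omega$ it gives $\delta\hat h=\mathcal AG+O(\delta^2)$. Because $\hat{\mathcal A}^{-2}=\mathcal A^{-2}+O(\delta)$ and $G=O(\delta)$, the last truncation is inactive and

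$$\hat K-K^\star=-\mathcal A^{-1}Z+O(\delta^2). \tag{5}$$

*Total cost on $\Omega$.* Steps 1 and 3 cost $O(n)$. Since $a_j^\top\hat Qa_j=1$ and $n_j=O(T^{3/4})$, Step 2 costs

$$\sum_jn_j\big(\epsilon^2(1+O(\delta))+O(\delta^2)\big)=\tfrac12\bar\sigma\Lambda\sqrt T+O(T^{3/8}\log T).$$

By (4), (5) and Minkowski's inequality, Step 4 costs at most

$$T\,\mathbb E\big[1_\Omega\|\hat K-K^\star\|_{\mathcal A}^2\big]\le\frac{\sigma^2\Lambda\sqrt T}{2\bar\sigma}+O\big(T^{3/8}+T^{3/4}\delta^2+T\delta^4\big).$$

This remainder is $O(T^{3/8}\log T)$. Adding the costs proves the bound on $\bar R(T)$, and Proposition 4.2 transfers it to $\mathbb ER(T)$. ∎

For Gaussian problems with $\nu>0$, the input $\bar\sigma$ can be dispensed with. After Step 1, play $K^0$ for $n$ more rounds. Let $\hat\nu^2$ be the average of $(l_t-\hat J(K^0))^2$, and take $\bar\sigma=\max(\frac32\hat\nu,1/T)$.

The Marcinkiewicz–Zygmund inequality with $r=64$ gives $\hat\nu=\nu+O(T^{-1/8})$ with probability $1-O(T^{-4})$. The proof above then applies conditionally, with constants depending also on $\nu$. Proposition 4.3 places $\frac32\nu/\sigma$ in $[\frac23,\frac32]$, so the leading term is at most $\frac{13}{12}\sigma\Lambda\sqrt T$.

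### C. Lower Bounds

We now allow the agents to share their random seeds and all data from earlier rounds. Only the current measurement remains private.

**Theorem 5.4 (Lower bounds).** Fix the dimensions, $\bar\sigma>0$, $b_K>0$ and $\gamma\in(0,1)$. For each case below there is a family of problems, independent of $T$, that satisfies Assumptions 3.1 and 3.2 with a common $\beta$. Its members have $\Sigma\succ0$, $\|K^\star\|\le b_K$ and $\sigma\le\bar\sigma$. For all large $T$, every learner of the stated kind obeys the stated bound on some member.

(a) For sub-Gaussian problems and arbitrary learners,
$$\bar R(T)\ge(1-\gamma)\bar\sigma\Lambda\sqrt T.$$

(b) For Gaussian problems and affine learners,
$$\bar R(T)\ge(1-\gamma)\bar\sigma\sum_i\frac{m_ip_i}{\sqrt{p_i+2}}\sqrt T.$$

(c) For Gaussian problems and arbitrary learners,
$$\bar R(T)\ge\frac{\bar\sigma\Lambda\sqrt T}{6+3\log(p_1/p_N)}.$$

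Let $\mathcal R(T,\beta)$ be the minimax regret over problems with parameter $\beta$ and $\sigma\le\bar\sigma$. Theorems 5.2 and 5.4(a) together give

$$\lim_{\beta\to\infty}\liminf_{T\to\infty}\frac{\mathcal R(T,\beta)}{\sqrt T}=\lim_{\beta\to\infty}\limsup_{T\to\infty}\frac{\mathcal R(T,\beta)}{\sqrt T}=\bar\sigma\sum_{i=1}^Nm_i\sqrt{p_i}.$$

All three families have the same form. Take $v=0$ and a centered sub-Gaussian state $x=(y,z_0)$ with $\Sigma\succ0$ and $\Sigma_{ii}=I$. Suppose there is a random integer $k\ge9$ such that $\zeta=\|z_0\|^2$ has law $\chi_k^2$ given $(y,k)$.

The unknown parameter is $\theta=(K,B)$, with $K\in\mathcal K$ and $B$ a symmetric $p\times p$ matrix. It ranges over the box on which the free entries of $K$ and $B-\eta I$ lie in $[-\eta^2,\eta^2]$. For small $\eta>0$ we have $B\succeq K^\top K$. Define $H$ and $D$ by

$$Hx+Du=\big(u-Ky,\ (B-K^\top K)^{1/2}y,\ z_0\big).$$

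Then $K^\star=K$ and

$$l=\|u\|^2-2u^\top Ky+y^\top By+\zeta. \tag{6}$$

Give $\theta$ the product prior $\pi$ under which each of those entries has density proportional to $(1-s^2/\eta^4)_+^3$. The regret averaged over $\pi$ is $\sum_ir_i$, where

$$r_i=\mathbb E\sum_t\|u_i^t-K_iy_i^t\|^2.$$

The following lemma is proved in the Appendix.

**Lemma 5.5.** Let $\bar y_i$ consist of the first $q$ coordinates of $y_i$. Let $\mathcal M$ be a linear space of square-integrable maps $\mathbb R^{p_i}\to\mathbb R^{m_i}$. Suppose it contains the linear maps and every square-integrable rule that agent $i$ may use, and that

$$\mathbb E\frac{\|\bar y_i\|^2\|\mu(y_i)\|^2}{2(k-4)}\le\kappa\,\mathbb E\|\mu(y_i)\|^2\quad\text{for all }\mu\in\mathcal M. \tag{7}$$

Then $r_i\ge m_iq\sqrt{T/\kappa}-O(T^{5/12})$, uniformly over such learners.

*Proof of Theorem 5.4.* As $\eta\to0$, the noise level converges uniformly on the box to the value $\sigma_0$ obtained by putting $l(K^\star)=\zeta$. Scaling $H$ and $D$ multiplies regret and noise level by the same factor. It therefore suffices to compare $\sum_ir_i$ with $\sigma_0$.

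(a) Let $y$ have independent uniform signs as entries. Let $z_0\sim\mathcal N(0,I_k)$ be independent of $y$, with $k$ fixed. Then $\sigma_0^2=2k$, and (7) holds for all rules with $q=p_i$ and $\kappa=p_i/(2(k-4))$. Hence

$$\sum_ir_i\ge\sqrt{1-4/k}\;\sigma_0\Lambda\sqrt T-O(T^{5/12}).$$

Take $k$ large and then $\eta$ small.

(b) Make $y$ standard normal instead. For an affine rule,

$$\mathbb E\big[\|y_i\|^2\|a+My_i\|^2\big]=p_i\|a\|^2+(p_i+2)\|M\|_F^2.$$

So (7) holds with $q=p_i$ and $\kappa=(p_i+2)/(2(k-4))$. Conclude as in (a).

(c) Fix $q\in\{p_1,\dots,p_N\}$ and $\tau\in(0,1)$. Take independent standard normal vectors $g,g',g_1,\dots,g_N\in\mathbb R^q$ and $g''\in\mathbb R^8$. Set

$$z_0=(g+g',g''),\qquad\bar y_i=\sqrt{1-\tau^2}\,g+\tau g_i\quad\text{when }p_i\ge q.$$

All other measurement coordinates are independent standard normals. In this family, large measurements come with large noise, so waiting for them gives little advantage.

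Given $(g,y)$, the variable $\zeta$ is noncentral chi-square. Its Poisson mixture representation lets us take $k=q+8+2\omega$, where $\omega$ is Poisson with mean $\|g\|^2/2$. Thus

$$\mathbb E\Big[\frac1{2(k-4)}\,\Big|\,g,y\Big]\le\mathbb E\Big[\frac1{4(\omega+1)}\,\Big|\,g\Big]\le\frac1{2\max(\|g\|^2,1)}.$$

For $p_i\ge q$, write $g=\sqrt{1-\tau^2}\,\bar y_i+\tau\tilde g$, where $\tilde g$ is standard normal and independent of $y_i$. Then $\sqrt{1-\tau^2}\|\bar y_i\|\le\|g\|+\tau\|\tilde g\|$. Conditioning on $y_i$ shows that (7) holds for all rules with

$$\kappa=\frac{(1+\tau\sqrt q)^2}{2(1-\tau^2)},$$

which tends to $1/2$ as $\tau\to0$.

The nonzero eigenvalues of the quadratic form $\zeta$ are $2$, repeated $q$ times, and $1$, repeated eight times. By (3), $\sigma_0^2\le8q+48\le56q$. Since $\sqrt{28}<6$, small $\tau$ and $\eta$ give, after scaling and for large $T$, regret at least

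$$\frac{\bar\sigma}6\sqrt{qT}\sum_{i:\,p_i\ge q}m_i.$$

It remains to choose $q$. Put $m(s)=\sum_{i:\sqrt{p_i}\ge s}m_i$ and $\Lambda_*=\max_{s>0}s\,m(s)$. The maximum is attained at some $s=\sqrt{p_i}$, and we take $q$ to be that $p_i$. Splitting the integral at $\sqrt{p_N}$ gives

$$\Lambda=\int_0^{\sqrt{p_1}}m(s)\,ds\le\Lambda_*\Big(1+\frac12\log\frac{p_1}{p_N}\Big).\qquad∎$$

## VI. Numerical Example

The example in [4] has two scalar agents with $y_i=x+v_i$, where $x,v_1,v_2$ are independent standard normals. The loss is $(x+u_1+u_2)^2+u_1^2+u_2^2$. Here $K^\star=-I/5$, $J^\star=3/5$ and $\Lambda=2$.

In the coordinates $(x,v_1,v_2)$, the optimal loss has matrix

$$M=\frac1{25}\begin{bmatrix}11&-2&-2\\-2&2&1\\-2&1&2\end{bmatrix}.$$

Among unit directions spanned by the measurements, (3) is largest at $a=(2,1,1)/\sqrt6$. This gives $\sigma^2=2186/1875$.

With $\bar\sigma=\sigma$, the leading term in Theorem 5.2 is below $2.16\sqrt T$. The bound reported in [4] is $1.42\cdot10^6\sqrt T$. This compares leading terms only, and our remainder can dominate at short horizons.

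## VII. Conclusions and Future Research

Over sub-Gaussian problems, the minimax regret of learning a linear quadratic team from its common loss has leading term $\sigma\sum_im_i\sqrt{p_iT}$. Conditioning affects only the remainder, and pooling past data does not improve the worst case.

For Gaussian problems the exact constant remains open. The gap is at most $\sqrt{1+2/p_N}$ for affine learners and $6+3\log(p_1/p_N)$ for arbitrary ones. Other open questions are the best constant when $T$ is unknown and the true order of the remainder. We have not revisited the gradient-feedback theorem of [4].

## Appendix

*Proof of Lemma 5.5.* By conditioning on the seeds, we may take the learner to be deterministic. Then $u_i^t=\mu_t(y_i^t)$, where the rule $\mu_t$ is determined by earlier rounds. We may assume $r_i\le m_iq\sqrt{T/\kappa}$, since otherwise there is nothing to prove. In particular, $\mu_t\in\mathcal M$ almost surely.

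Write $|\mu|$ for the $L^2$ norm of a rule under the law of $y_i$. Identify a matrix with its linear rule, so that $|M|=\|M\|_F$.

*Splitting the regret.* Let $\bar K$ minimize $\sum_t|\mu_t-M|^2$ over $M\in[-\eta^2,\eta^2]^{m_i\times p_i}$. Put

$$\Delta=\bar K-K_i,\qquad U=\mathbb E\|\Delta\|_F^2,\qquad V=\mathbb E\sum_t|\mu_t-\bar K|^2.$$

The minimized quadratic has Hessian $2TI$, and the box is convex and contains $K_i$. Hence

$$r_i=\mathbb E\sum_t|\mu_t-K_i|^2\ge V+TU. \tag{8}$$

*Bounding the estimation error.* Let $X=(y_t,k_t,l_t)_{t\le T}$, and let $\varphi_k$ be the $\chi_k^2$ density, extended by zero. By (6), the posterior density is

$$\pi_X(\theta)\propto\pi(\theta)\prod_t\varphi_{k_t}(\zeta_t(\theta)),\qquad\zeta_t(\theta)=l_t-\|u_t\|^2+2u_t^\top Ky_t-y_t^\top By_t.$$

Since $k_t\ge9$, this density is $C^2$ with compact support. Its first two derivatives vanish wherever it does.

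Fix $j\le m_i$ and $j'\le q$. Let $E\in\mathcal K$ be the basis matrix for entry $(j,j')$ of block $i$. Regard $\bar K$ as an element of $\mathcal K$ whose other blocks are zero. We differentiate in the direction

$$h=(E,\ \bar K^\top E+E^\top\bar K),$$

which is bounded and is fixed once $X$ is given. Its second component is chosen so that

$$\partial_h\zeta_t=2(u_i^t-\bar Ky_i^t)_j\,(y_i^t)_{j'},\qquad\partial_h^2\zeta_t=0.$$

Integration by parts gives $\int\Delta_{jj'}\,\partial_h\pi_X=1$ and $\int\partial_h^2\pi_X=0$. By Cauchy–Schwarz,

$$1\le\mathbb E[\Delta_{jj'}^2]\;\mathbb E[(\partial_h\log\pi_X)^2]=\mathbb E[\Delta_{jj'}^2]\;\mathbb E[-\partial_h^2\log\pi_X].$$

Moreover,

$$-\partial_h^2\log\pi_X=-\partial_h^2\log\pi+\sum_t\psi_t(\partial_h\zeta_t)^2,\qquad\psi_t=\frac{k_t/2-1}{\zeta_t^2}.$$

The prior term has bounded absolute expectation, because $\pi$ vanishes to third order at the boundary. The inverse moments of the chi-square law give

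$$\mathbb E[\psi\mid y,k]=\frac1{2(k-4)},\qquad\mathbb E[\psi^2\mid y,k]=\frac{k-2}{4(k-4)(k-6)(k-8)}\le1.$$

Put $w_t=\psi_t\|\bar y_i^t\|^2$. Taking square roots, summing over $(j,j')$ and applying Cauchy–Schwarz again, we obtain

$$(m_iq)^2\le U\big(4V'+O(1)\big),\qquad V'=\mathbb E\sum_tw_t\|u_i^t-\bar Ky_i^t\|^2. \tag{9}$$

*Comparing $V'$ with $V$.* The matrix $\bar K$ depends on the whole run, so (7) does not apply directly to $V'$. Let $e_t=\mu_t-K_i$, and let $|\mu|_w^2$ denote the left side of (7). Let $Y_t^0,Y_t^1,Y_t^2$ be

$$w_t\|e_t(y_i^t)\|^2,\qquad w_te_t(y_i^t)y_i^{t\top},\qquad w_ty_i^ty_i^{t\top},$$

each minus its conditional mean given $\theta$ and the earlier rounds. These are martingale differences, and

$$w_t\|u_i^t-\bar Ky_i^t\|^2=|\mu_t-\bar K|_w^2+Y_t^0-2\langle Y_t^1,\Delta\rangle+\langle Y_t^2,\Delta^\top\Delta\rangle.$$

We sum over $t$ and bound the expectations of the four terms.

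- The first is at most $\kappa V$, by (7).
- The second is zero. It is integrable by (7).
- For the third, the bound on $\psi$ and Hölder's inequality give $\mathbb E\|Y_t^1\|_F^{3/2}=O\big((\mathbb E|e_t|^2)^{3/4}\big)$. By von Bahr–Esseen and concavity,
$$\mathbb E\Big\|\sum_tY_t^1\Big\|_F^{3/2}=O\big(T^{1/4}r_i^{3/4}\big)=O(T^{5/8}).$$
Since $\Delta$ is bounded, the third term is $O(T^{5/12})$.
- For the fourth, $\mathbb E\|\sum_tY_t^2\|_F^2=O(T)$, and (8) gives $\mathbb E\|\Delta\|_F^4=O(U)=O(T^{-1/2})$. By Cauchy–Schwarz this term is $O(T^{1/4})$.

Thus $V'\le\kappa V+O(T^{5/12})$. By (9), there is a constant $c$, independent of the learner, such that $(m_iq)^2\le4\kappa U(V+cT^{5/12})$. Combining this with (8),

$$r_i+cT^{5/12}\ge(V+cT^{5/12})+TU\ge2\sqrt{TU(V+cT^{5/12})}\ge m_iq\sqrt{T/\kappa}.\qquad∎$$
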